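\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\spin}{\operatorname{sp}}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\Halve}{\textsc{Halve}}
\title{\bfseries Scalars are never exponentially costly:\\
The first fundamental theorem of invariant theory,\\ with circuit bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Equivariant machine learning has two ways to build a polynomial that respects a symmetry: pass high-order tensors through a network, or form invariant scalars first and compute only with those.
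Invariant theory says that both produce the same functions.
It does not say whether a function that is cheap in the first form stays cheap in the second, and the standard rewriting takes exponentially many operations.
Here we show that in fixed dimension the loss is subexponential.
Suppose an invariant polynomial of $n$ vectors has degree $k$ and can be computed with $s$ arithmetic operations, equivariant or not.
Then it can be computed from the scalar products alone with $(ns)^{k^{o(1)}}$ additions and multiplications, and also with $2^{O(k)}(ns)^{\operatorname{polylog}k}$ of them.
This holds for invariant and equivariant functions under the orthogonal, Euclidean, Lorentz, and Poincar\'e groups, and, with the appropriate scalars, for every representation of every compact group.
The main tool is necklace splitting for non-commuting angular momenta.
We also show that some loss is unavoidable: in three dimensions there is a linear-time invariant whose scalar form is as hard as matrix multiplication.
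\end{abstract}

\section{Introduction}

A model of a physical system should respect the symmetries of that system.
One family of architectures achieves this by carrying irreducible representations (irreps) through the network and combining them with tensor products \cite{thomas,kondor,lgn}.
Another works only with invariant scalars and the input vectors \cite{egnn,lorentznet}.
Villar, Hogg, Storey-Fisher, Yao, and Blum-Smith \cite{villar} gave the second family its justification.
By the First Fundamental Theorem for O($d$) \cite{weyl}, every invariant polynomial $f$ and every equivariant polynomial $h$ have the form
\begin{equation}\label{eq.fft}
f(v_1,\ldots,v_n)=g\big(\inner{v_i}{v_j}_{i,j=1}^n\big),\qquad
h(v_1,\ldots,v_n)=\sum_{t=1}^n g_t\big(\inner{v_i}{v_j}_{i,j=1}^n\big)\,v_t ,
\end{equation}
with $g$ and $g_t$ polynomials.
So irreps add no new polynomial functions.

That leaves the question of cost.
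Section 6 of \cite{villar} raises it twice.
Multipole aggregation is simple with tensors and appears hard with scalars, and physical theories are often far shorter in tensorial or non-equivariant notation.
If $g$ could be exponentially more expensive than $f$, then \eqref{eq.fft} would say little about what the two kinds of polynomial model can compute.

There is reason to expect such a gap.
The average of $\prod_i\inner{v_i}{x}$ over a Gaussian vector $x\in\mathbb R^d$ takes $n^{O(d)}$ operations with symmetric tensors.
Wick's theorem writes it in scalars as a hafnian, which is as hard as the permanent.
A better formula has to exploit the relations among the scalar products, and the classical proofs of \eqref{eq.fft} do not indicate how.

\begin{definition}
A \emph{circuit} of size $s$ is a sequence of $s$ binary additions and multiplications, applied to inputs, constants, and earlier results.
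In an ordinary circuit the inputs are the coordinates of $v_1,\ldots,v_n$.
In a \emph{scalar circuit} the inputs are only the basic invariant scalars of the group (Table~\ref{tab.scalars}).
\end{definition}

\begin{table}[t]
\centering
\begin{tabular}{rl}
\hline
Orthogonal; Lorentz & scalar products $\inner{v_i}{v_j}$\\
Rotation & scalar products and $d\times d$ determinants\\
Euclidean; Poincar\'e & scalar products of differences of positions\\
Orthogonal, on tensor inputs & complete contractions of boundedly many inputs\\
SU($d$), conjugating matrices & traces of words of bounded length \cite{procesi}\\
\hline
\end{tabular}
\caption{\textbf{Some groups covered by this work, and their scalars.}}
\label{tab.scalars}
\end{table}

\paragraph{Our contributions:}
We prove that the exponential gap does not occur.
Fix a compact group and a representation.
An invariant of degree $k$ with an ordinary circuit of size $s$ has scalar circuits of sizes
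\begin{equation}\label{eq.bounds}
(ns)^{k^{o(1)}}\qquad\text{and}\qquad 2^{O(k)}\,(ns)^{(\log k)^{O(1)}} .
\end{equation}
The only earlier general bound we know of is $n^{O(k)}$, from expanding in monomials.
The first bound in \eqref{eq.bounds} gives size $2^{n^{o(1)}}$ whenever $s$ and $k$ are polynomial in $n$.
The second suits many particles and moderate degree, where it lowers the exponent of $n$ from $O(k)$ to $\operatorname{polylog}k$.
Both are exact polynomial identities, with no divisions and no exceptional inputs.

The proof arranges the $k$ factors of the polynomial along a line and treats each as a quantum spin.
High-order irreps are needed where a stretch of the line has large total angular momentum.
If angular momenta were ordinary vectors, the necklace-splitting theorem would divide the line, with few cuts, into two halves with equal totals.
We prove two versions of this statement for operators.

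Section~\ref{sec.related} describes earlier work, and Section~\ref{sec.main} contains the main results.
Section~\ref{sec.examples} gives examples, Section~\ref{sec.lower} gives lower bounds, and Section~\ref{sec.limits} says what remains open.
The longer proofs are in the appendices.

\section{Related work}\label{sec.related}

\paragraph{Universality and its cost:}
Universality is known for networks of irreps under rotations \cite{dymmaron}, and for scalar polynomials \cite{villar}.
Recent quantitative work bounds the degree of separating invariants \cite{hordan} and approximation rates over H\"older classes \cite{siegel}.
Our question concerns the cost of each individual function.

\paragraph{Complexity in invariant theory:}
The closest result is due to Bl\"aser and Jindal \cite{bj}: a symmetric polynomial with a small circuit has a small circuit in the elementary symmetric polynomials.
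Their proof inverts the generators locally by Newton iteration, which uses algebraic independence.
The scalar products of $n>d$ vectors are dependent.
For the same reason, Strassen's elimination of divisions \cite{strassen} does not apply to formulas obtained by choosing a frame.
Other work studies the cost of the generators themselves \cite{garg}, and circuits constrained to be symmetric under permutations \cite{dawar}.

\paragraph{Spanning sets of contractions:}
For SU($2$), non-crossing pairings span the invariant tensors \cite{rtw}.
We know of no equally simple structure for general groups.
A recent paper on Holant problems spans the orthogonal invariants by pairings that have a balanced cut crossed by few wires \cite{holant}.
Like ours, its argument rules out a vector orthogonal to all of them.
The cuts we need must also consist of few intervals of a prescribed ordering.

\paragraph{Necklace splitting and the classical limit:}
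We use the theorem of Hobby and Rice \cite{hobby}, and iterated rounding in the style of Beck and Fiala \cite{beck}, which has been applied to necklaces in \cite{alongraur}.
Necklace splitting is used in \cite{gms} to parse words of total weight zero, an analogue of our problem for commutative groups.
We pass from operators to vectors with coherent states, as in the work of Lieb and Simon \cite{lieb,simon}.

\section{Scalar circuits}\label{sec.main}

Let $K$ be a closed subgroup of the unitary group of $V=\mathbb C^d$.
We consider $K$-invariant polynomials in the complex coordinates of $v_1,\ldots,v_n\in V$.
This includes all complex reductive groups, since they have the same invariants as their maximal compact subgroups.
Hilbert's finiteness theorem and Weyl's polarization theorem \cite{weyl} give a finite list of multilinear invariants with the following property: every multilinear invariant, in any number of arguments, is a linear combination of products of members of the list.
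Fix such a list.
The \emph{scalars} are its values on tuples of inputs.

Constants $C$, $c$, and $O(\cdot)$ depend only on these fixed data.
Logarithms have base 2.
We assume $n,s\ge2$ and $k\ge4$.

\begin{theorem}[First Fundamental Theorem for circuits]\label{thm.main}
Let $f:V^n\to\mathbb C$ be a $K$-invariant polynomial of degree at most $k$ with a circuit of size $s$. Then $f$ has
\begin{itemize}
\item[(a)] a scalar circuit of size at most $(ns)^{w}$, where $w=2^{C\sqrt{\log k\,\log\log k}}$;
\item[(b)] a scalar circuit of size at most $2^{Ck}(ns)^{(\log k)^C}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor.physics}
Let $f$ and $h$ be real polynomials, respectively invariant and equivariant under O($d$) or O($1,d-1$), of degree at most $k$ and with circuits of size $s$.
Then $g$ and $g_1,\ldots,g_n$ in \eqref{eq.fft} can be chosen with real circuits obeying either bound of Theorem~\ref{thm.main}.
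The same holds for SO($d$) with determinants and generalized cross products, and for the Euclidean and Poincar\'e groups with differences of positions.
\end{corollary}

\begin{proof}
Both O($d$) and O($1,d-1$) are Zariski dense in O($d,\mathbb C$), the latter after multiplying the space coordinates by $i$.
So Theorem~\ref{thm.main} applies to $f$.
Separating real and imaginary parts costs a constant factor.
For $h$, follow \cite{villar} and apply the result to the invariant $\inner{h(v_1,\ldots,v_n)}{y}$.
Differentiating at $y=0$ gives \eqref{eq.fft}, where $g_t$ is the partial derivative of the circuit with respect to its input $\inner{v_t}{y}$.
All partial derivatives together cost a constant factor \cite{baur}.
For SO($d$), the determinants containing $y$ contribute the cross products.
For translations, put the first position at the origin.
\end{proof}

For bounded $k$, Theorem~\ref{thm.main} follows by expanding in monomials.
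From now on $k=2^L$ with $L$ a sufficiently large integer.

\paragraph{Tensors and width:}
Let $H=(V^*\oplus\mathbb C)\otimes\mathbb C^n$ and $\hat v=((v_1,1),\ldots,(v_n,1))\in H^*$.
A tensor $T\in H^{\otimes k}$ \emph{represents} the polynomial $T(\hat v,\ldots,\hat v)$.
Permuting its $k$ slots does not change this polynomial.
For $A\subset[k]$, let $\rk_AT$ be the rank of $T$ as a matrix between the slots in $A$ and the others.
The \emph{width} of $T$ is $\max_t\rk_{[t]}T$.
Let $\partial A$ be the number of $t<k$ such that exactly one of $t,t+1$ lies in $A$.
A \emph{product operator} is a tensor product of operators on single slots.

\begin{lemma}\label{lem.width}
(i) If $T$ has width at most $b$, then $\rk_AT\le b^{\partial A}$.
(ii) A sum of $\kappa$ product operators multiplies each $\rk_A$ by at most $\kappa$.
If $K^m$ acts on $m$ disjoint blocks of slots, one group element per block, then the span of this action has a basis of at most $k^{Cm}$ product operators.
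(iii) The polynomial $f$ of Theorem~\ref{thm.main} is represented by an invariant tensor of width $(sk)^{O(L)}$.
\end{lemma}

\paragraph{Spin:}
Let $\mathfrak k$ be the Lie algebra of $K$, of dimension $D$.
Choose an orthonormal basis for a $K$-invariant inner product on $\mathfrak k$.
Let $J_A=(J_A^1,\ldots,J_A^D)$ be the corresponding Hermitian generators of the diagonal action on the slots in $A$, and put
\[
F_A=\Big(\textstyle\sum_\alpha (J^\alpha_A)^2\Big)^{1/2}.
\]
Scale the inner product so that $F_A\le1$ for single slots.
A tensor has \emph{spin at most $r$ on $A$} if it lies in the sum of the eigenspaces of $F_A$ with eigenvalue at most $r$.
The spin of a representation is defined in the same way.
For SO($3$) the irrep of order $\ell$ has spin proportional to $\sqrt{\ell(\ell+1)}$.

The operator $F_A$ commutes with the diagonal action of $K$ on any set containing $A$.
Hence $F_A$ and $F_B$ commute when $A$ and $B$ are nested or disjoint.
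Since $J_{A\cup B}=J_A+J_B$ for disjoint sets, the joint eigenvalues of $F_A,F_B,F_{A\cup B}$ satisfy the triangle inequalities, and likewise for more sets.
In particular $F_A\le|A|$.

Small width and small spin together give a small scalar circuit.
Lemmas~\ref{lem.width} and~\ref{lem.convert} are proven in Appendix~\ref{app.convert}.

\begin{lemma}\label{lem.convert}
Let $T$ be invariant, of width at most $b$, and of spin at most $r$ on every prefix $[t]$, where $r\ge2$.
Then the polynomial it represents has a scalar circuit of size $k\,b^2\,n^{O(r^3)}$.
\end{lemma}

\paragraph{Splitting a few blocks:}
Initially the spin can be of order $k$, and we must lower it without losing control of the width.
Let a set $U$ of slots be divided into an even number $m$ of blocks, listed in order.
Call a union $S$ of $m/2$ blocks \emph{admissible} if membership in $S$ changes at most $2D+2$ times along the list.
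Put $C_0=D+3$.

\begin{proposition}\label{prop.blocks}
Let $m$ exceed a sufficiently large constant, and let $R\ge m^5$ and $r\ge 0$.
Let $X\subset H^{\otimes U}$ consist of the tensors with spin at most $R$ on each block and at most $r$ on $U$.
There are $K$-equivariant operators $Q_S$, indexed by admissible sets and lying in the span of the action of $K^m$, such that for all $T\in X$:
\[
T=\textstyle\sum_SQ_ST,\qquad Q_ST\text{ has spin at most }r/2+C_0R\text{ on }S\text{ and on }U\setminus S .
\]
\end{proposition}

The proof is in Appendix~\ref{app.coherent}.
Call a tensor \emph{$(a,\rho)$-flat} if it has spin at most $a|B|+\rho$ on every dyadic interval $B\subset[k]$.
In Appendix~\ref{app.flat} we apply Proposition~\ref{prop.blocks} at every scale and reorder the slots, which gives the following.

\begin{proposition}\label{prop.flat}
Let $m\le k$ be a sufficiently large power of two, and let $\rho\ge m^5$.
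Suppose $f$ is represented by an invariant $(a,\rho)$-flat tensor of width at most $b$.
Then $f$ is represented by an invariant $(2C_0La/m,\,2C_0\rho)$-flat tensor whose width $b'$ satisfies $\log b'\le CL^2(\log b+mL)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a)]
Take $\log m=\lceil\sqrt{L\log L}\,\rceil$, so that $2C_0L\le\sqrt m$.
The tensor of Lemma~\ref{lem.width}(iii) is $(1,m^5)$-flat.
Apply Proposition~\ref{prop.flat} a total of $t=\lceil 2L/\log m\rceil$ times.
The result is $(1/k,\,(2C_0)^tm^5)$-flat, and its width satisfies $\log b\le (CL^2)^{t+1}m\log s$.
Each prefix is a union of at most $L$ dyadic intervals, so it has spin at most $r=2L(2C_0)^tm^5$.
Both $r$ and $\log b/\log s$ are $2^{O(\sqrt{L\log L})}$.
Now apply Lemma~\ref{lem.convert}.
\end{proof}

\paragraph{Necklace splitting for spins:}
Part (b) rests on a much finer splitting, proven in Appendix~\ref{app.necklace}.

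\begin{theorem}\label{thm.necklace}
Let $\rho=L^{3D+101}$, let $U\subset[k]$ have at least two elements, and let $\psi\in H^{\otimes U}$ be nonzero with spin at most $\rho$ on $U$.
Then there is a partition $U=S\cup S'$, made with at most $L^{3D+1}$ cuts and with $|S|,|S'|\ge|U|/3$, such that $\psi$ has a nonzero component of spin at most $\rho$ on both $S$ and $S'$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
Take orthogonal complements in Theorem~\ref{thm.necklace}.
The tensors of spin at most $\rho$ on $U$ are spanned by those that also have spin at most $\rho$ on both parts of some such partition.
Consider the binary trees $\tau$ obtained by partitioning $[k]$ repeatedly in this way, down to single slots.
They have depth $O(L)$.
Let $\Pi_\tau$ project onto spin at most $\rho$ on every node.
By induction, the images of the $\Pi_\tau$ span a space containing all invariant tensors.

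These projections act only on the factor $(V^*\oplus\mathbb C)^{\otimes k}$, so $(d+1)^k$ trees suffice.
Let $B$ be the sum of their projections, and let $q(B)$ be a polynomial in $B$ that inverts it on its image.
The tensor $T$ of Lemma~\ref{lem.width}(iii) is the sum of the invariant tensors $T_\tau=\Pi_\tau q(B)T$.
Each $\Pi_\tau q(B)$ is a sum of at most $(d+1)^{2k}$ product operators.

List the slots of $T_\tau$ in the order of the leaves of $\tau$.
A prefix $A$ of this order is a union of $O(L)$ nodes.
It therefore has spin $O(L\rho)$, and $\partial A=O(L^{3D+3})$ in the original order.
By Lemma~\ref{lem.width}, the reordered tensor has width $2^{O(k)}(sk)^{L^{O(1)}}$.
Apply Lemma~\ref{lem.convert} to each $T_\tau$ and add the results.
\end{proof}

\section{Examples}\label{sec.examples}

\paragraph{Networks of irreps:}
A network made of linear maps and Clebsch--Gordan products is an ordinary circuit.
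Suppose its size and degree are polynomial in $n$, so that it may use irreps of polynomially high order.
By Corollary~\ref{cor.physics}, its scalar and vector outputs can be reproduced exactly in the form \eqref{eq.fft} with $2^{n^{o(1)}}$ operations.
The same is true if the intermediate steps depend on the coordinate system and only the output is equivariant.

\paragraph{Wick's theorem:}
For a standard Gaussian $x\in\mathbb R^d$ and even $n$,
\[
\mathbb E\,\textstyle\prod_{i=1}^n\inner{v_i}{x}=\operatorname{haf}\big(\inner{v_i}{v_j}_{i,j=1}^n\big),
\]
where the hafnian is the sum over all pairings.
Expanding the left side in the coordinates of $x$ takes $n^{O(d)}$ operations, as in Barvinok's algorithm for permanents of low rank \cite{barvinok}.
The Second Fundamental Theorem says that the relations among scalar products are generated by the minors of size $d+1$ \cite{weyl}.
So, for fixed $d$, some polynomial with a circuit of size $2^{n^{o(1)}}$ is congruent to the hafnian modulo these minors.
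This one circuit computes the hafnian of every symmetric matrix whose minors of size $d+1$ vanish, over every commutative $\mathbb R$-algebra.
That includes matrices which admit no factorization into vectors.

\section{How much can scalars cost?}\label{sec.lower}

Multipole aggregation does give polynomial savings.
For $p\ge3$ and a symmetric matrix $M$, let
\[
\mathrm{Cl}_p(M)=\textstyle\sum_{i_1,\ldots,i_p=1}^n\ \prod_{a<b}M_{i_ai_b}.
\]
On the adjacency matrix of a graph this is $p!$ times the number of $p$-cliques.

\begin{proposition}\label{prop.lower}
Let $d\ge\binom p2$.
The O($d$)-invariant $f=\mathrm{Cl}_p(\inner{v_i}{v_j}_{i,j=1}^n)$ has an ordinary circuit of size $O(n)$.
Any scalar circuit for $f$ of size $\sigma$ yields a circuit of size $O(\sigma)$ for $\mathrm{Cl}_p$ on all symmetric matrices.
For $p=d=3$, the least size of a scalar circuit has the matrix multiplication exponent $\omega\ge2$.
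\end{proposition}

\begin{proof}
To compute $f$, form the moment tensor $\sum_iv_i^{\otimes(p-1)}$ and contract $p$ copies of it along the edges of the complete graph.
If a scalar circuit computes $g$, then $g-\mathrm{Cl}_p$ lies in the ideal of minors of size $d+1$, so it has no terms of degree at most $d$.
Thus $\mathrm{Cl}_p$ is a homogeneous component of $g$ of bounded degree, and extracting it costs a constant factor \cite{strassen}.
Finally, $\mathrm{Cl}_3(M)=\operatorname{tr}M^3$ can be computed by matrix multiplication.
Conversely, it specializes on block matrices to $6\operatorname{tr}(XYZ)$, whose gradient contains the product $XY$ \cite{baur}.
\end{proof}

So the exponent in Theorem~\ref{thm.main} cannot be an absolute constant unless $p$-cliques can be counted by circuits of size $n^{O(1)}$, with exponent independent of $p$.
For uniform algorithms, the exponential time hypothesis rules this out \cite{chen}.

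\section{Limitations and caveats}\label{sec.limits}

We have not proven a polynomial bound for fixed $d$, nor the quasi-polynomial bound that would follow from removing the factor $2^{Ck}$ in Theorem~\ref{thm.main}(b).
That factor arises because Theorem~\ref{thm.necklace} gives a spanning set but no economical formula for the coefficients.
We have not tried to improve the bounds for particular groups.

The theorem concerns polynomial formulas.
If division, square roots, and branching are allowed, then for O($d$) one can recover coordinates by a pivoted Cholesky factorization and run the original circuit.

Our bounds are asymptotic and the constants are large, so we do not propose the construction as an architecture.
It does not control numerical conditioning.
It also does not preserve the locality of the original computation, or any symmetry of its wiring under permutations of the particles.

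\appendix

\section{From circuits to tensors and back}\label{app.convert}

For $T\in H^{\otimes k}$, let $M_t\subset H^{\otimes t}$ be the span of the contractions of $T$ against linear functionals on its last $k-t$ slots.
Then $\dim M_t=\rk_{[t]}T$ and $M_{t+1}\subset M_t\otimes H$.

\paragraph{Proof of Lemma~\ref{lem.width}:}
(i) Choosing bases of the $M_t$ writes $T$ as a product of $k$ matrices with entries in $H$ and sizes at most $b$ \cite{nisan}.
Fixing the $\partial A$ summation indices at the boundary of $A$ leaves a tensor of rank at most one across $A$.

(ii) A product operator does not increase rank, and rank is subadditive.
On each block, the entries of the action of $g$ are polynomials of degree at most $k$ in the $d^2$ entries of $\bar g$.
So the span has dimension at most $(k+1)^{d^2m}$, and it has a basis of group elements.

(iii) By \cite{hyafil}, $f$ has a formula of size $\sigma=(sk)^{O(L)}$.
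Hence it has an algebraic branching program of size $O(\sigma)$ \cite{valiant}.
After homogenization, its component of degree $j$ is a product of $j$ matrices of linear forms, of sizes $O(\sigma)$.
Pad each product to length $k$ with the functional $\hat v\mapsto1$, read it as a tensor, and sum over $j$.
Averaging over $K$ preserves $f$, and by (ii) it multiplies the width by at most $k^C$. \qed

\paragraph{Proof of Lemma~\ref{lem.convert}:}
We first show that every irrep $W$ of $K$ with spin at most $r$ occurs in $\tilde V^{\otimes q}$, where $\tilde V=V\oplus V^*\oplus\mathbb C^{2d}$ and $q=\lceil Cr^3\rceil$.
The character of $\tilde V$ is $4d-\|g-1\|^2\ge0$, in the Frobenius norm.
If $\|g-1\|\le c/r$, then $g=\exp\xi$ with $|\xi|\le1/(2r)$, so $\operatorname{Re}\chi_W(g)\ge\frac12\dim W$.
The ball of radius $c/(2r)$ has Haar measure at least $c'r^{-D}$.
The multiplicity of $W$, divided by $(4d)^q\dim W$, is therefore at least
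\[
\frac{c'}{2r^{D}}\Big(1-\frac{c^2}{16dr^2}\Big)^q-\Big(1-\frac{c^2}{4dr^2}\Big)^q>0 .
\]

Next, the equivariant polynomial maps $V^n\to W$ are generated, over the invariants, by those of degree at most $u=O(q)$.
It suffices to check this for multilinear maps.
Since $W$ is a summand of the self-dual representation $\tilde V^{\otimes q}$, such a map comes from a multilinear invariant with $q$ extra arguments in $\tilde V$.
By the theorems of Hilbert and Weyl for $\tilde V$, this is a combination of products of invariants with boundedly many arguments each.
At most $q$ factors involve the extra arguments.
These form an equivariant map of degree $O(q)$, and the other factors are invariants.

Now take $T\neq0$.
Each $M_t$ is a representation of $K$ with dimension at most $b$ and spin at most $r$.
Evaluation at $(\hat v,\ldots,\hat v)$ is an equivariant polynomial map $e_t:V^n\to M_t^*$.
We have $e_{t+1}=P_t(e_t\otimes\hat v)$, where $P_t$ is restriction from $M_t\otimes H$ to $M_{t+1}$.
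Let $(\phi_{t,i})_i$ be a basis of the equivariant maps into $M_t^*$ of degree at most $u$.
It has at most $b(nd+1)^u$ elements.
By the previous paragraph,
\[
P_t(\phi_{t,i}\otimes\hat v)=\textstyle\sum_j c_{t,ij}\,\phi_{t+1,j},
\]
with invariants $c_{t,ij}$ of degree at most $u+1$.
Each such invariant is a combination of at most $(nd+1)^{u+1}$ products of scalars.
Starting from $e_0=1$ and multiplying by the $k$ matrices $(c_{t,ij})$ expresses $e_k$ in the $\phi_{k,j}$.
Since $M_k=\mathbb CT$, these are invariants of degree at most $u$, and $e_k$ is the desired polynomial. \qed

\section{Coherent states}\label{app.coherent}

Let $a_1,\ldots,a_m$ be disjoint sets of slots.
Let $Y=Y_1\otimes\cdots\otimes Y_m$ be an irrep of their joint action of $\mathfrak k^m$, where each $Y_i$ has spin at most $R$ and $R\ge1$.
The highest weight of $Y_i$ has length $O(R)$, so Weyl's dimension formula gives $\dim Y\le(CR)^{Dm}$.
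A \emph{coherent state} $\omega\in Y$ is a tensor product of group translates of unit highest weight vectors.
By Schur's lemma, the average of $\omega\omega^*$ is $I/\dim Y$.
For a union $B$ of the $a_i$, put $y_B=\inner{\omega}{J_B\,\omega}\in\mathbb R^D$.
These vectors are additive in $B$, and $|y_{a_i}|\le R$.

\begin{lemma}\label{lem.tail}
Let $N=mR$.
Let $\hat p$ be a Hermitian polynomial, of bounded degree and with bounded coefficients, in boundedly many of the operators $J_B^\alpha/N$.
Let $p$ be its value when each $J_B$ is replaced by $y_B$.
For $0<\tau\le1$, the component of $\omega$ in the spectral subspace $|\hat p-p|\ge\tau$ has norm at most $Ce^{-c\tau^2N}$.
\end{lemma}

\begin{proof}
The center of $\mathfrak k$ acts on each $Y_i$ by scalars.
For the semisimple part, embed $Y$ in a tensor product of $O(N)$ fundamental representations, so that $\omega$ is a product of unit vectors.
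Then $Z_B^\alpha=J_B^\alpha-y_B^\alpha$ is a sum of $O(N)$ bounded operators, each acting on one factor and having mean zero in $\omega$.

Let $w$ be a word of length $\ell$ in the operators $Z_B^\alpha/N$, and expand $\|w\omega\|^2$.
A term vanishes if some factor is used exactly once.
The remaining terms use at most $\ell$ factors, so there are at most $(C\ell N)^\ell$ of them.
Thus $\|w\omega\|\le(C\ell/N)^{\ell/2}$.
The operator $(\hat p-p)^q$ is a combination of such words, with $q\le\ell\le Cq$ and with coefficients of total absolute value at most $C^q$.
For $q\le cN$, the component in question therefore has norm at most
$\tau^{-q}\|(\hat p-p)^q\omega\|\le(Cq/\tau^2N)^{q/2}$.
Take $q=\lfloor c\tau^2N\rfloor$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop.blocks}:}
First consider vectors $y_1,\ldots,y_m\in\mathbb R^D$ of length at most $R$.
The Hobby--Rice theorem says that any $D+1$ integrable functions on an interval can be halved simultaneously by a set with at most $D+1$ cuts.
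Apply it on $[0,m]$ to the coordinates of the step function with values $y_i$, and to the constant function.
Round the cuts to integers, and then move at most $(D+1)/2$ blocks to equalize the counts.
This gives an admissible $S$ with
\begin{equation}\label{eq.hr}
|y_S-y_U/2|\le(D+1)R .
\end{equation}

Let $\Pi_S$ project onto spin at most $r/2+C_0R$ on $S$ and on $U\setminus S$.
It is $K$-equivariant, preserves $X$, and lies in the span of $K^m$.
We claim that no unit vector $\psi\in X$ is annihilated by all the $\Pi_S$.
It suffices to consider $\psi$ in a single irrep $Y$.
Some coherent state then has $|\inner{\omega}{\psi}|\ge(CR)^{-Dm/2}$.

Apply Lemma~\ref{lem.tail} to $F_B^2/N^2$ with $\tau=m^{-2}$.
The component of $\omega$ on which $\big|F_B-|y_B|\big|\ge R$ has norm at most $\theta=Ce^{-cR/m^3}$.
If $|y_U|>r+R$, this gives $|\inner{\omega}{\psi}|\le\theta$.
Otherwise choose $S$ as in \eqref{eq.hr}.
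Then $\|(1-\Pi_S)\omega\|\le2\theta$, so $|\inner{\omega}{\psi}|\le2\theta$.
Both are impossible for $R\ge m^5$ and large $m$, which proves the claim.

Hence $P=\sum_S\Pi_S$ is positive definite on $X$.
Its inverse on $X$ is a polynomial $q(P)$, and we set $Q_S=\Pi_S\,q(P)$. \qed

\section{Lowering the spin at every scale}\label{app.flat}

\paragraph{Proof of Proposition~\ref{prop.flat}:}
Put $\ell_i=k2^{-i}$ and $R_i=a\ell_i/m+\rho$.
Define $r_0=0$ and $r_{i+1}=r_i/2+C_0R_i$.
By induction,
\begin{equation}\label{eq.ri}
r_i\le2C_0\,(i\,a\,\ell_i/m+\rho).
\end{equation}
For $\ell_i\ge m$, a \emph{piece of depth $i$} is a union $U$ of $m$ dyadic intervals of length $\ell_i/m$, which are its blocks.
Let $X_U\subset H^{\otimes U}$ consist of the tensors with spin at most $r_i$ on $U$, and at most $a|B|+\rho$ on every dyadic interval $B$ contained in a block.

We define linear maps $\Phi_U:X_U\to H^{\otimes\ell_i}$.
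If $\ell_i=m$, then $\Phi_U$ lists the slots in their existing order.
Otherwise apply Proposition~\ref{prop.blocks} with $R_i$ and $r_i$.
An admissible $S$ and its complement $S'$ are pieces of depth $i+1$.
The operator $Q_S$ commutes with $F_B$ for each $B$ inside a block, so it maps $X_U$ into $X_S\otimes X_{S'}$.
Set
\[
\Phi_U=\textstyle\sum_S(\Phi_S\otimes\Phi_{S'})\,Q_S ,
\]
with the output of $\Phi_S$ placed first.

By induction, $\Phi_U$ is $K$-equivariant and preserves the represented polynomial.
Its outputs have spin at most $r_j$ on the dyadic intervals of length $\ell_j\ge m$.
For $j=i$ this follows from equivariance, and for $j>i$ from the induction.
Shorter intervals have spin at most $m\le\rho$.
The given tensor $T$ lies in $X_{[k]}$, so by \eqref{eq.ri} the tensor $\Phi_{[k]}T$ is as flat as claimed.

It remains to bound the width.
Let $\kappa=k^{Cm}$ be as in Lemma~\ref{lem.width}(ii), and let $\nu=2D+2$.
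Every piece of depth $i$ reached in the recursion has $\partial U\le\nu i$.
Let $B_i$ be the largest width of $\Phi_UT'$, over these pieces and all $T'\in X_U$ such that
\begin{equation}\label{eq.profile}
\rk_AT'\le\kappa^i\,b^{\partial A}\qquad\text{for all }A\subset U .
\end{equation}
By Lemma~\ref{lem.width}(i), $T$ satisfies this at depth 0.
Write $Q_ST'$ as a minimal sum of products across $S$ and $S'$.
There are at most $\kappa^{L}b^{\nu L}$ terms.
Each factor is a contraction of $Q_ST'$ against a functional on the other side.
So it lies in $X_S$ or $X_{S'}$ and satisfies \eqref{eq.profile} at depth $i+1$.
Hence $B_i\le2^m\kappa^Lb^{\nu L}B_{i+1}$.
At the last depth, \eqref{eq.profile} gives $B_i\le\kappa^Lb^{\nu L+1}$.
Therefore $\log B_0\le CL^2(\log b+mL)$. \qed

\section{Necklace splitting for spins}\label{app.necklace}

We prove Theorem~\ref{thm.necklace}.
Coherent states attach classical vectors to a few sets of slots at a time, with an error that grows with the largest spin among them.
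We first describe this limited access as a game, and then give a strategy.
The idea of the strategy is that each failure to cancel an imbalance reveals a new direction in $\mathbb R^D$, which can happen only $D$ times.

Normalize $\psi$, and put $\varepsilon=L^{-10}$, $\delta=L^{-41}$, and $\rho_0=\rho/L$.
The notation $o(\cdot)$ refers to $L\to\infty$.

\paragraph{The game:}
A \emph{record} is a collection of commuting orthogonal projections of two kinds.
\begin{itemize}
\item A \emph{reading} on $A$ projects onto an eigenspace of $F_A$. We write $\spin(A)$ for the eigenvalue.
\item A \emph{chart} of scale $R$ assigns vectors $x_1,\ldots,x_u\in\mathbb R^D$ of length $O(R)$ to disjoint sets $b_1,\ldots,b_u$.
It is the spectral projection $\hat p\le\delta R^4$, where $\hat p$ is obtained from
$p(z)=\sum_{i,j}(\inner{z_i}{z_j}-\inner{x_i}{x_j})^2$
by substituting $J_{b_i}$ for $z_i$ and symmetrizing all products.
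\end{itemize}
Both kinds commute with the diagonal action of $K$.
The \emph{weight} of a record is the norm of the product of its projections applied to $\psi$.
The player may erase entries at any time, which does not lower the weight, and has two moves.

\emph{Read.} The player names a set $A$ such that $F_A$ commutes with the record. The referee adds a reading on $A$.

\emph{Look.} The player names a scale $R\ge\rho_0$ and at most $2D+4$ disjoint sets $a_i$ with readings at most $R$.
Call an entry \emph{internal} if its sets are unions of the $a_i$.
Call it \emph{safe} if it commutes with all $K$-invariant polynomials in the $J_{a_i}$.
Every entry must be internal or safe.
The referee announces vectors $y_{a_i}$ of length at most $R$, extended additively to unions, such that:
\begin{itemize}
\item each internal reading $\spin(B)$ is within $\varepsilon R$ of $|y_B|$;
\item each internal chart, of scale $R'$, agrees with $y$ to within $\varepsilon(R+R')$, after an orthogonal transformation of its vectors.
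\end{itemize}
The entries that are not safe are then erased.
The player may add commuting readings and charts on unions of the $a_i$.
The new charts have scale $R$ and vectors $y_B$.
The referee chooses each new reading within $\varepsilon R$ of $|y_B|$.

An entry is safe if all its sets lie inside one $a_i$.
It is also safe if $\bigcup_i a_i$ lies inside one of its sets or is disjoint from all of them.
These are the only cases we use.

\begin{lemma}\label{lem.referee}
Starting from the empty record, the referee can answer any $L^{3D+1}$ moves so that the weight stays positive.
\end{lemma}

\begin{proof}
We show that each move divides the weight $w$ by at most $k^C$, so that $w\ge2^{-O(L^{3D+2})}$ throughout.
By Lemma~\ref{lem.width}(ii), $F_A$ has at most $k^C$ eigenvalues.
This handles a read.

For a look, let $\phi$ be $\psi$ projected by the safe entries, which include the readings on the $a_i$.
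Let $P$ be the product of the internal entries, so $\|P\phi\|=w$.
For a coherent state $\omega$ in an irrep $Y$, let $\Omega_\omega$ be the projection $\omega\omega^*\otimes I$ on the $Y$-isotypic component.
By Schur's lemma and Lemma~\ref{lem.width}(ii), the identity is an integral of the $\Omega_\omega$ against a positive measure of mass at most $k^C$.
So some $\omega$ satisfies
\[
\|P\omega\|\,\|\Omega_\omega\phi\|=\|P\,\Omega_\omega\phi\|\ge wk^{-C}.
\]
Both factors on the left are at most 1, so each is at least $wk^{-C}$.
The referee announces the vectors of this $\omega$.
Since $\delta^2\rho_0=L^{3D+18}$, every use of Lemma~\ref{lem.tail} below gives a bound of at most $\theta=\exp(-L^{3D+10})$, which is $o(wk^{-C})$.

From $\|P\omega\|>\theta$, the internal readings agree with $y$.
Likewise, applying the lemma with $R+R'$ in place of $R$, each internal chart has $p(y)\le2\delta(R+R')^4$.
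For two tuples of vectors with Gram matrices $G$ and $G'$, the squared distance after the best orthogonal alignment is at most $\|G^{1/2}-G'^{1/2}\|_2^2\le\|G-G'\|_1$, by the Powers--St{\o}rmer inequality \cite{powers}.
So the chart agrees with $y$ to within $C\delta^{1/4}(R+R')\le\varepsilon(R+R')$.

Let $P'$ impose the new charts, together with $\big|F_B-|y_B|\big|\le\varepsilon R$ for each new reading.
Then $\|\Omega_\omega(1-P')\|=O(\theta)$, so $\|P'\phi\|\ge\|\Omega_\omega P'\phi\|\ge wk^{-C}/2$.
Selecting exact eigenvalues for the new readings costs another factor $k^C$.
\end{proof}

\paragraph{Defects, frames, and simplices:}
Suppose $W=S\cup S'$ is a partition and all three sets have readings.
By the triangle inequalities, $\spin(S)$, $\spin(S')$, $\spin(W)$ are the lengths of some vectors $x$, $x'$, $x+x'$.
The \emph{defect} of the partition is $e=|x-x'|$.
Thus
\begin{equation}\label{eq.defect}
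e^2=2\spin(S)^2+2\spin(S')^2-\spin(W)^2,\qquad \spin(S),\,\spin(S')\le(\spin(W)+e)/2 .
\end{equation}
In a look of scale $R$ we have $e=|y_S-y_{S'}|+O(L^{-5}R)$, for internal readings and for new ones.

We will choose constants $\eta_1,\eta_2,\ldots>0$ in turn.
A \emph{$j$-frame} of scale $\sigma$ consists of disjoint sets $a_1,\ldots,a_j$ with readings at most $\sigma$, and a chart of scale $O(\sigma)$ on them.
Its vectors must be $\sigma z_1,\ldots,\sigma z_j$, where $|z_i|\le1$ and the $z_i$ span a parallelepiped of volume at least $\eta_j$.

Given such $z_i$, put $z_0=-z_1-\cdots-z_j$.
A \emph{$j$-simplex} of scale $\sigma$ and error $\gamma$ consists of disjoint sets $a_0,\ldots,a_j$ and a chart of scale $O(\sigma)$ whose vectors are within $\gamma\sigma$ of $\sigma z_0,\ldots,\sigma z_j$.
Frames and simplices are always written during a look, together with readings on their sets.
So their scales are $O(k)$, and a simplex with $\gamma=o(1)$ has readings at most $(D+1)\sigma$.

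\paragraph{The two procedures:}
Each procedure receives a set $W$ with $\spin(W)\le E$.
In every earlier entry, $W$ lies inside one of the sets or is disjoint from all of them.
The procedure works inside $W$, so earlier entries remain safe.
On returning, it erases everything it wrote except its output.
\begin{itemize}
\item $\Split_j(W,E)$, for $0\le j\le D$ and $|W|\ge2$, returns a partition of $W$ into two sets, each with at least $|W|/3$ slots and reading at most $E$.
Otherwise it \emph{fails} and returns a $(j+1)$-frame of scale at least $E$.
\item $\Halve_j(W,E)$, for $0\le j<D$, returns a partition into two sets of size $|W|/2+O(1)$ with defect at most $L^{-2}E$.
Otherwise it fails and returns a $(j+1)$-simplex of scale at least $L^2E$ and error $O(L^{-2})$.
\end{itemize}
For $\Split_0$, cut $W$ at its midpoint and read both parts.
If a reading $\sigma$ exceeds $E$, look at that part alone at scale $\sigma$.
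This gives a 1-frame with $\eta_1=1/2$.

\paragraph{From $\Split_j$ to $\Halve_j$:}
Put $R=2(D+2)L^2E$.
We maintain a partition of $W$ into $S$, $S'$, and at most $D+1$ active sets $a$.
Each active set has $\spin(a)\le L^2E$ and a coefficient $t_a\in[-1,1]$.
After $i\ge1$ rounds, a chart of scale $R$ on these sets satisfies
\begin{equation}\label{eq.bf}
y_S-y_{S'}+\textstyle\sum_at_ay_a=O(i\varepsilon R),\qquad |S|-|S'|+\sum_at_a|a|=0 .
\end{equation}
Initially $S$ and $S'$ are empty, and $W$ is active with coefficient 0.

In each round, apply $\Split_j(a,L^2E)$ to every active set with more than one slot.
Both parts inherit its coefficient.
Look at $S$, $S'$, and the resulting sets.
Among the coefficient vectors in the cube that preserve the $D+1$ left sides of \eqref{eq.bf}, choose a vertex.
At most $D+1$ of its entries differ from $\pm1$.
Merge the sets with coefficient $1$ into $S$ and those with coefficient $-1$ into $S'$, and write the new chart and readings.
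By \eqref{eq.bf} and $\spin(W)\le E$, the readings on $S$ and $S'$ are at most $R$, so the next look is allowed.

After $O(L)$ rounds the active sets are single slots.
Look once more and merge them into $S$.
The sizes are then as required, and the defect is $O(L^{-5}R+1)\le L^{-2}E$.

Suppose instead that some call returns a frame of scale $\sigma\ge L^2E$.
Erase the other entries written so far, read the complement $a_0$ of the frame in $W$, and look at $a_0$ and the frame at scale $O(\sigma)$.
The vectors sum to $y_W=O(L^{-2}\sigma)$, so they form the required simplex.

\paragraph{Duplicating a simplex:}
Let $j\ge1$.
Given a $j$-simplex of scale at least $\sigma_*$, we produce two disjoint $j$-simplices inside it with scales in $[\sigma_*/2,\sigma_*)$.

If the current simplex has scale $\sigma$, apply $\Halve_{j-1}(a_i,(D+1)\sigma)$ to each of its sets.
If a call fails, continue with the simplex it returns, whose scale is at least $2\sigma$.
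Otherwise look at all the halves.
Each has half the vector of its parent, up to $O(L^{-2}\sigma)$.
So they form two simplices of scale $\sigma/2$, with error increased by $O(L^{-2})$.
If $\sigma<2\sigma_*$, output both.
If not, continue with the one that has fewer slots.

The number of slots can be halved at most $L$ times, and the scale stays between $1$ and $O(k)$.
So there are also only $O(L)$ failures, and the duplication makes $O(L)$ calls.
By the same range of scales, every simplex we use arises from an output of $\Halve_{j-1}$ by $O(L)$ successive halvings.
Its error is therefore $O(1/L)$.

\paragraph{From $\Halve_{j-1}$ to $\Split_j$:}
Cut $W$ at its midpoint into $S$ and $S'$, and read both.
If $|W|\le E$ we are done, so assume $|W|>E$.
We modify the partition and stop as soon as its defect $e$ is at most $E$, which suffices by \eqref{eq.defect}.
Until then, $\spin(S)$ and $\spin(S')$ are at most $e$.

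\emph{First phase.}
Apply $\Halve_{j-1}(S,e)$ and $\Halve_{j-1}(S',e)$.
If both succeed, look at the four quarters and let the new $S$ consist of one half of each.
Its size is $|W|/2+O(1)$, and the new defect is $O(L^{-2}e)\le e/2$.
Repeat.
After $O(L)$ repetitions, either we are done or a call fails.
In the latter case, exchanging names if necessary, we have a partition of defect $e_0$ and a $j$-simplex inside $S'$ of scale at least $L^2e_0$.

Duplicate this simplex twice, each time keeping the copy with fewer slots.
We obtain a reserve simplex of scale at least $Le_0$ with at most $|W|/8+O(1)$ slots.
Only these slots will change sides from now on, so both parts keep at least $|W|/3$ slots.

\emph{Second phase.}
The vectors $z_0,\ldots,z_j$ of a simplex sum to zero, and $z_1,\ldots,z_j$ have volume at least $\eta_j$.
So there is a constant $\kappa_j\in(0,1)$ with the following property.
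If a vector $z$ is within $|z|/2$ of their span, then $\inner{z_h}{z}\le-\kappa_j|z|$ for some $h$.
Put $c_j=\kappa_j/(6D^2)$.

Stage $i$ starts with defect at most $e_i=2^{-i}e_0$ and a reserve of scale at least $Le_i$.
Duplicate the reserve with $\sigma_*=Le_i$, and keep one copy for the next stage.
From the other, a bounded number of duplications gives $\lceil4/(\kappa_jc_j)\rceil$ disjoint simplices with scales in $[c_je_i/2,\,c_je_i)$.

While the defect exceeds $e_i/2$, take an unused one of these, with sets $a_0,\ldots,a_j$ and scale $\sigma$.
Read $S''=S'\setminus\bigcup_ha_h$, and look at $S,S'',a_0,\ldots,a_j$ at scale $O(e_i)$.
The other simplices lie inside $S''$, so they are safe.
After an orthogonal transformation of the $z_h$, we have $y_{a_h}=\sigma z_h+o(e_i)$ and $y_{S''}=y_{S'}+o(e_i)$.
The vector $z=y_S-y_{S'}$ has length at least $e_i/3$.
There are two cases.
\begin{itemize}
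\item Suppose $z$ is farther than $|z|/2$ from the span of the $z_h$.
Then $y_S$ or $y_{S''}$ is at distance at least $e_i/13$ from that span.
The corresponding set and $a_1,\ldots,a_j$ form a $(j+1)$-frame of scale $2e_i\ge E$, with $\eta_{j+1}=\eta_j(c_j/4)^j/28$.
Return this frame.
\item Otherwise choose $h$ as above and move $a_h$ from $S'$ to $S$.
Since $2D^2\sigma\le\kappa_j|z|$,
\[
|z+2\sigma z_h|^2\le|z|^2-4\kappa_j\sigma|z|+4D^2\sigma^2\le(|z|-\kappa_j\sigma)^2 .
\]
So the new readings have a defect that is smaller by at least $\kappa_jc_je_i/4$.
Erase the used simplex and the reading on $S''$.
\end{itemize}
The simplices prepared for the stage therefore suffice.
After $O(L)$ stages the defect is at most $E$.

\paragraph{Proof of Theorem~\ref{thm.necklace}:}
Read $U$, and run $\Split_D(U,\rho)$ against the referee of Lemma~\ref{lem.referee}.
The procedure $\Halve_j$ makes $O(L)$ calls to $\Split_j$, and $\Split_j$ makes $O(L^2)$ calls to $\Halve_{j-1}$.
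So there are $O(L^{3D})\le L^{3D+1}$ moves in total.
Every call and every look has a parameter at least a constant times that of its caller.
Hence all scales are at least $c\rho\ge\rho_0$.

There is no $(D+1)$-frame in $\mathbb R^D$, so the procedure succeeds.
New cuts are made only at midpoints, at most one per move.
The final record has positive weight, and it contains readings at most $\rho$ on $S$ and on $S'$.
Thus $\psi$ has the required nonzero component. \qed

\end{document}
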